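# A Short Proof of the Logarithmic Bound for Causal Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Squires and Uhler (2021) gave an active learning algorithm that finds the shift intervention moving a causal system to a prescribed mean. Their main theorem places its cost within a factor $\lceil\log_2(r+1)\rceil$ of the worst-case optimum, where $r$ bounds the number of maximal cliques in a chain component. We give a short proof for their clique tree strategy, with the same factor and for every sparsity constraint. The difficult step is to halve the number of maximal cliques while leaving one node of a central clique untouched. We leave out a node of least *load*. Halving then follows from the uniqueness of sources and one chain of inequalities. We also delimit the theorem by counterexamples: it fails unless the optimum is charged per source search, as in the original proof, and it fails for the idealized supermodular strategy considered there.

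## 1 Introduction

Suppose that a laboratory knows the average expression profile of the cell type it wants to produce, and can raise or lower a few genes in each experiment. Changes propagate through an unknown regulatory network, so the genes should be corrected from upstream to downstream. The experimental budget is then spent on one recurring question: among the genes that are still wrong, which comes first?

Zhang, Squires and Uhler (2021), henceforth ZSU, formalized this task as *causal mean matching*. They reduced it to finding the source of a chordal graph with hidden edge directions. Let the graph have $r$ maximal cliques, the largest of size $m$, and allow $S$ targets per experiment. Then $\lceil (m-1)/S\rceil$ experiments are necessary in the worst case, and $\lceil\log_2(r+1)\rceil$ times as many suffice. Summing over the searches gives their main result, Theorem 2.

The difficulty lies in the term $m-1$. Intervening on a whole central clique halves the graph, but may use $m$ nodes. If one node is left out, many pieces can remain connected through it. ZSU select this node by a proposition resting on three auxiliary facts. They then distinguish cases by edge directions, and twice propagate orientations along shortest paths.

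**Contributions.** We replace that analysis by two observations about the *sides* of the central clique, that is, the components left when it is deleted.

1. A side that touches the intervened nodes and may still hold the source contains a parent of the first intervened node. Hence there is at most one such side.
2. If the omitted node touches the least total weight of sides, then the surviving sides weigh no more than the discarded ones.

This proves the theorem for `CliqueTree`, with its exact constant and without assuming any result of ZSU.

Two points of scope should be stated plainly. First, we charge the optimal strategy separately for each source search, as the original proof does. Without this convention the statement is false (Example 2). Second, ZSU also assert the bound for a subroutine `Supermodular`, which their proof treats as an exact minimizer of the largest remaining component. That assertion is false as well (Example 3).

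### 1.1 Related Works

**Causal Matching.** The algorithm, the halving plan and the lower-bound adversary are due to ZSU. Their proof also contains a version of the "at most one side" conclusion, and a comparison with a clique node that misses a given side. What is new here is the least-load rule and the short derivation of that conclusion. Shiragur, Zhang and Uhler (2023) later gave a randomized algorithm with single-node interventions. On $p$ nodes it uses $O(\log p\cdot\log m)$ experiments in expectation per target of the matching intervention. This is a different guarantee from the deterministic one considered here.

**Separators in Experimental Design.** Central nodes and cliques were used for structure learning by Greenewald et al. (2019) and Squires et al. (2020). Choo, Shiragur and Bhattacharyya (2022) use the clique separators of Gilbert, Rose and Edenbrandt (1984). For weighted costs, Choo and Shiragur (2023) omit the costliest node of a separator, and they too reason about edges entering the first node of a clique. Separation alone does not give our halving step, since a balanced separator with $m-1$ nodes need not exist (Example 1).

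**Essential Graphs.** Like ZSU, we rely on the description of interventional equivalence classes by Hauser and Bühlmann (2012). The uniqueness of sources is their Lemma 23, whose short proof we repeat.

## 2 Problem Setup

The distribution $\mathrm P$ of $(X_1,\dots,X_p)$ factorizes along an unknown directed acyclic graph (DAG) $\mathcal G$ on $[p]$. A *shift intervention* is a vector $a\in\mathbb R^p$, with targets $I=\{i:a_i\ne0\}$. It translates the conditional law of each $X_i$ given its parents by $a_i$, producing a distribution $\mathrm P^a$. All means are assumed finite. Given $\mu\in\mathbb R^p$, we seek the *matching intervention*, for which $\mathbb E_{\mathrm P^a}(X)=\mu$.

The setting is that of ZSU. There are no latent confounders and no sampling error, and the Markov equivalence class of $\mathcal G$ is known. Exploratory interventions are chosen adaptively and have at most $S$ targets each.

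We write $D[A]$ for an induced subgraph. A *source* of $D[A]$ is a node of $A$ with no parent in $A$. For an undirected graph $C$, let $r_C$ be its number of maximal cliques and $m_C$ their largest size. Every maximal clique of an induced subgraph $C'$ is the intersection of $C'$ with a maximal clique of $C$. Hence $r_{C'}\le r_C$ and $m_{C'}\le m_C$.

## 3 Identifiability

An edge is *cut* by $I$ if exactly one of its ends is in $I$. The *top targets* of $I$ are the nodes of $I$ with no proper ancestor in $I$. A shift intervention reveals its top targets and the directions of the edges it cuts.

Accordingly, after a family $\mathcal I$ of interventions, a DAG is *feasible* if it agrees with $\mathcal G$ on the skeleton, on the v-structures, and on these two pieces of information for every $I\in\mathcal I$. The feasible DAGs form the shift-$\mathcal I$-Markov equivalence class of ZSU (see Appendix B.2).

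The *essential graph* $\mathcal E$ has the skeleton of $\mathcal G$, and an edge is directed in $\mathcal E$ when all feasible DAGs agree on it. The *chain components* of $\mathcal E[T]$ are the connected components formed by its undirected edges. A *root component* is one that receives no directed edge in $\mathcal E[T]$. The following properties are standard for ordinary interventions, and Appendix B.1 transfers them to shifts.

**Lemma 1.** *For nonempty $T\subseteq[p]$, the graph $\mathcal E[T]$ has a root component. Each of its chain components $C$ is an undirected, chordal, induced subgraph with the following properties.*

*(a) If $D$ is feasible, then $D[C]$ has no v-structure, and $D[A]$ has exactly one source for every nonempty connected $A\subseteq C$.*

*(b) $C$ is a root component if and only if it contains a source of $\mathcal G[T]$.*

*(c) Let $K$ be a clique of $C$. For each ordering $\pi$ of $K$ there is a feasible DAG $D_\pi$ that orients $K$ by $\pi$, and these DAGs differ only inside $K$. In them, all nodes of $K$ have the same parents outside $K$, none of which lies in $C$.*

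## 4 Algorithms

**Upstream Search.** The algorithm of ZSU repeatedly finds a source among the unmatched nodes and corrects its mean.

> **Algorithm 1.** Start with $a=0$ and $\mathcal I=\varnothing$. While $T=\{i:\mathbb E_{\mathrm P^a}(X_i)\ne\mu_i\}$ is nonempty:
>
> 1. While no root component of $\mathcal E[T]$ is a single node, choose a root component $C$. Perform the interventions of `CliqueTree`$(C,S)$ and add them to $\mathcal I$.
> 2. For each single-node root component $\{i\}$, set $a_i=\mu_i-\mathbb E_{\mathrm P^a}(X_i)$. Perform $a$.
>
> Return $a$.

We adopt the mean interventional faithfulness assumption of ZSU at each step: every descendant of a node of $T$ lies in $T$.

**Lemma 2.** *The set $T$ shrinks strictly at each execution of step 2. When it is empty, $a$ is the unique matching intervention.*

**Clique Tree Strategy.** A maximal clique $K$ of $C$ is *central* if deleting it from a clique tree leaves subtrees with at most $\lfloor r_C/2\rfloor$ cliques each. Its *sides* are the connected components of $C-K$. The *weight* $w(H)$ of a side $H$ is the number of maximal cliques of $C$ that meet $H$. The *load* of a node $v\in K$ is

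$$\ell(v)=\sum_{H\text{ adjacent to }v}w(H).$$

> **`CliqueTree`$(C,S)$.** If $|C|\le S$, intervene once on all of $C$. Otherwise take a central clique $K$ and a node $k\in K$ of least load. Partition $K\setminus\{k\}$ into $\lceil(|K|-1)/S\rceil$ batches of at most $S$ nodes, and intervene once on each batch. If a batch has room, $k$ may be added to it.

We call one execution a *round*. This is the batched form of the subroutine that ZSU analyze in their Appendix E.2, with an explicit rule for the omitted node. The remark in Appendix D.2 compares the two rules.

## 5 Theoretical Results

For a root component $C$, let $\operatorname{opt}(C)$ be the least number of further interventions with which some adaptive strategy determines the source of $C$, in the worst case over feasible DAGs. This strategy may place its $S$ targets anywhere in $[p]$.

**Lemma 3.** $\operatorname{opt}(C)\ge\lceil (m_C-1)/S\rceil$.

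The reason is that an adversary can keep the untouched nodes of a largest clique upstream of the rest of $C$. One round costs no more than this lower bound, and the next lemma shows that few rounds are needed.

**Lemma 4.** *Let $C$ be a root component with at least two nodes, and let $s$ be the source of $\mathcal G[C]$. After a round on $C$, the chain component containing $s$ either equals $\{s\}$ or has at most $\lfloor r_C/2\rfloor$ maximal cliques.*

Assign each round of Algorithm 1 to the true source $s$ of the component on which it acts. The rounds assigned to $s$ form the *search for $s$*. Let $C_s$ be the component when this search begins, and evaluate $\operatorname{opt}(C_s)$ with all the information available at that moment. The cost of the optimal strategy is

$$\mathrm{OPT}=\sum_s\operatorname{opt}(C_s).$$

Let $r$ be the largest number of maximal cliques in a chain component of the observational essential graph.

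**Theorem 1** (ZSU, Theorem 2). *For every $\mathcal G$, $\mu$ and $S\ge1$ as above, Algorithm 1 finds the matching intervention. Its number $N$ of exploratory interventions satisfies*

$$N\le\sum_s\lceil\log_2(r_{C_s}+1)\rceil\left\lceil\frac{m_{C_s}-1}{S}\right\rceil\le\lceil\log_2(r+1)\rceil\cdot\mathrm{OPT}.$$

The bound holds for each true orientation, and therefore in the worst case. It remains valid if the interventions of step 2 are added to both $N$ and $\mathrm{OPT}$. When all chain components are cliques, the factor is $1$. Appendix D contains the proofs for this section.

## 6 Discussion

The logarithmic guarantee rests on two facts: a connected DAG without v-structures has one source, and no side is adjacent to every node of a maximal clique. The least-load rule turns these facts into exact halving.

**Limitations and Future Work.** The benchmark treats searches separately. Example 2 shows that sharing experiments between searches can save much more than the factor in Theorem 1, and it would be useful to have an algorithm that exploits this. The implemented `Supermodular` routine approximately optimizes a surrogate objective. ZSU explicitly leave that approximation unanalyzed, and we make no claim about it.

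## A Preliminaries

Call an ordering of an undirected graph *perfect* if the earlier neighbors of each node form a clique. The proof of Theorem 1 uses three published facts.

**(P1) Clique trees** (Blair and Peyton, 1993). The maximal cliques of a connected chordal graph can be arranged in a tree so that those containing any given node form a subtree. A centroid of this tree is a central clique.

**(P2) Maximum cardinality search** (Tarjan and Yannakakis, 1984). In a chordal graph, repeatedly visiting an unvisited node with the most visited neighbors gives a perfect ordering, however ties are broken. In particular, a perfect ordering can begin with any prescribed clique.

**(P3) Essential graphs** (Hauser and Bühlmann, 2012, Theorems 10 and 18, Proposition 16). Fix a family $\mathcal J$ of node sets with $\varnothing\in\mathcal J$. Consider the DAGs that agree with $\mathcal G$ on the skeleton, the v-structures and the edges cut by members of $\mathcal J$. Their essential graph has no partially directed cycle and no induced $u\to v-z$, and its chain components are chordal. These DAGs are exactly those obtained by orienting each chain component along a perfect ordering.

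In (P3), $u\to v-z$ forces $u\to z$. Thus all nodes of a chain component have the same parents outside it.

## B Proof of Identifiability

### B.1 Proof of Lemma 1

Let $I^\circ$ be the set of top targets of $I$ in $\mathcal G$. We first check that the feasible DAGs are the class in (P3) for $\mathcal J=\{\varnothing\}\cup\mathcal I\cup\{I^\circ:I\in\mathcal I\}$.

An edge cut by $I^\circ$ is either cut by $I$, or points from $I^\circ$ to $I\setminus I^\circ$ in every feasible DAG. So feasible DAGs belong to that class.

Conversely, let $D$ belong to it, and let $u\in I^\circ$. Since $I^\circ$ spans no edge, $D$ and $\mathcal G$ agree on every edge at $u$. A shortest directed path from $u$ to another node in either DAG has no chord. It is therefore directed in the other DAG too, because its first reversed edge would create a new v-structure. So $u$ has the same descendants in both. Hence in $D$, every node of $I\setminus I^\circ$ descends from $I^\circ$, and no node of $I^\circ$ descends from another. The top targets in $D$ are thus $I^\circ$.

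Now apply (P3). A root component exists because there is no partially directed cycle. Also, $C$ is an induced subgraph of a chain component $\widehat C$ of $\mathcal E$, so it is undirected and chordal.

(a) Perfect orderings create no v-structures. If $D[A]$ had two sources, a shortest path between them in $A$ would contain a collider with nonadjacent neighbors, which is a v-structure.

(b) A neighbor of $C$ in $T\setminus C$ lies outside $\widehat C$. So all nodes of $C$ have the same parents in $T\setminus C$. The source of $\mathcal G[C]$ is a source of $\mathcal G[T]$ exactly when there are no such parents.

(c) By (P2), take a perfect ordering of $\widehat C$ that begins with $K$. It stays perfect when $K$ is permuted. Orient $\widehat C$ along these orderings, and orient all other edges as in $\mathcal G$. ∎

### B.2 Agreement with the Distributional Definition

This subsection only confirms that our information model is that of ZSU (their Theorem 1). They call a tuple of positive densities $(f,(f^I)_{I\in\mathcal I})$ shift-Markov for $D$ if two conditions hold:

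1. All the densities factorize along $D$, and $f^I$ has the same factors as $f$ outside $I$.
2. Under $f^I$, the mean of each top target $i$ of $I$ moves by $a_i$.

Two DAGs are equivalent if they admit the same tuples.

DAGs with the same skeleton, v-structures and cut-edge directions admit the same tuples satisfying condition 1 (Yang et al., 2018, Theorem 3.9). Hence feasible DAGs are equivalent to $\mathcal G$.

Conversely, let $D$ and $D'$ be equivalent. Shifting a linear Gaussian model on either DAG gives an admissible tuple. So they have the same Gaussian models, and therefore the same skeleton and v-structures (Spirtes et al., 2000).

Suppose that $i\in I$ and $j\notin I$, with $i\to j$ in $D$ and $j\to i$ in $D'$. Give this edge of $D$ weight one and all others weight zero. The factor of $j$ in $D'$ is then its marginal, which moves by $a_i$. This violates condition 1.

Suppose that $i$ is a top target of $I$ in $D'$ but not in $D$. Give weight one to a shortest directed path in $D$ from $I\setminus\{i\}$ to $i$, starting at $i'$ say, and weight zero to all other edges. The mean of $X_i$ moves by $a_i+a_{i'}$. This violates condition 2. ∎

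## C Details of Algorithms

*Proof of Lemma 2.* Shifts inside $T$ affect only nodes of $T$, because $T$ is closed under descendants. For the same reason, a source $i$ of $\mathcal G[T]$ has no proper ancestor in $T$. Step 2 therefore moves its mean by exactly $a_i$, and $i$ leaves $T$ for good.

For uniqueness, take two different shift vectors and the first node in a topological order at which they differ. The two means of that node differ by the difference of its two shifts. ∎

## D Proof of Worst-case Bounds

### D.1 Proof of Lemma 3

Take a largest clique $K$ of $C$ and the DAGs $D_\pi$ of Lemma 1(c). The source of $D_\pi[C]$ is the first node of $\pi$.

If $U$ is an initial segment of $\pi$, then reordering $U$ does not change the outcome of an intervention that avoids $U$. Indeed, no cut edge changes. Ancestry between nodes outside $U$ does not change either: the nodes of $U$ share their outside parents, so a directed path can jump straight to its last node in $U$.

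The adversary keeps the untouched nodes of $K$ as an unordered initial segment $U$, followed by the other nodes in a fixed order. When $I$ is requested, it moves $U\cap I$ to the front of the fixed part. All orderings of the remaining $U$ then give the same outcomes so far. After $q$ interventions we have $|U|\ge m_C-qS$, and the source is undetermined while $|U|\ge2$. Hence $qS\ge m_C-1$. ∎

### D.2 Proof of Lemma 4

Here "feasible" means feasible after the round. Let $C'\subseteq C$ be the new chain component of $s$, and assume $|C'|\ge2$. It is a root component by Lemma 1(b). Applying Lemma 1(c) to its single nodes gives:

$$\text{every node of }C'\text{ is the source of }D[C]\text{ for some feasible }D.\tag{1}$$

An intervention on all of $C$ reveals the source as its only top target, which contradicts (1). So the round used a central clique $K$ and a node $k$ of least load.

**The sides.** Every maximal clique other than $K$ meets exactly one side, so the weights sum to $r_C-1$. Since a side $H$ is connected, the cliques meeting it lie in one branch of the clique tree at $K$. If $K'$ is the neighbor of $K$ in that branch, then every node of $K$ adjacent to $H$ lies in $K\cap K'\subsetneq K$. Thus

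$$w(H)\le\lfloor r_C/2\rfloor,\quad\text{and some node of }K\text{ is not adjacent to }H.\tag{2}$$

**The first target.** Let $Y$ be the union of the batches, so that $K\setminus\{k\}\subseteq Y\subseteq K$. The round reveals the first node of each batch and the direction of every edge cut by a batch. Hence all feasible DAGs agree on the first node $y$ of $Y$ and on every edge at $y$. So $y\notin C'$. The other nodes of $Y$ are children of $y$, and (1) gives $C'\cap Y=\varnothing$.

Call a side *live* if it meets $C'$, and let $b$ be the total weight of the live sides. Each maximal clique of $C'$ contains a node other than $k$. It is therefore the intersection of $C'$ with a maximal clique of $C$ that meets a live side. This gives $r_{C'}\le b$.

If $k\notin C'$, then $C'$ lies in one side and (2) finishes the proof. So assume $k\in C'$. Since $C'$ is connected, every live side is adjacent to $k$.

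**At most one live side is adjacent to $Y$.** Let $H$ be such a side. By (1), choose a feasible $D$ in which the source of $C$ lies in $H$. The set $H\cup Y$ is connected, so it has no second source by Lemma 1(a). Thus $y$ has a parent in $H\cup Y$, and this parent lies in $H$. The parents of $y$ in $C$ do not depend on $D$. They are pairwise adjacent because there are no v-structures, so they meet at most one side.

**Counting.** Some $k'\in Y$ is adjacent to no live side. Indeed, if a live side is adjacent to $Y$, take the node that (2) supplies for it. This node differs from $k$, so it lies in $Y$. Otherwise any node of $Y$ will do. Since $k$ has least load,

$$b\le\ell(k)\le\ell(k')\le r_C-1-b.\tag{3}$$

Therefore $r_{C'}\le b\le\lfloor r_C/2\rfloor$. ∎

*Remark.* In terms of sides and weights, ZSU choose $k$ so that the sides attached only at $k$, together with the heaviest other side adjacent to $k$, weigh at most $\lfloor r_C/2\rfloor$. The argument for (3) shows that a node of least load has this property. The proof also covers any other node with this property, because it then bounds $b$ directly.

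### D.3 Proof of Theorem 1

During the run, $T$ only shrinks and $\mathcal I$ only grows. So the chain component containing $s$ only shrinks, even if searches are interleaved. By Lemma 4, after $j$ rounds of the search for $s$, this component is a single node or has at most $\lfloor r_{C_s}/2^j\rfloor$ maximal cliques. That number is zero for $j=\lceil\log_2(r_{C_s}+1)\rceil$, so the search has ended by then.

Each of its rounds uses at most $\lceil(m_{C_s}-1)/S\rceil$ interventions. This proves the first inequality, and Lemma 2 gives correctness. The second inequality follows from Lemma 3 and from $r_{C_s}\le r$, which holds because $C_s$ is an induced subgraph of an observational chain component. ∎

The same proof applies to the schedule in the original argument, where all sources of $\mathcal G[T]$ are found before step 2 and the intervention $a$ is recorded in $\mathcal I$. That argument forms its components without the exploratory outcomes. They therefore contain our $C_s$, and our first inequality implies the bound obtained there.

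## E Limits of the Statement

**Example 1 (separation alone does not halve).** On each edge of a triangle, attach a strip of triangles with $n\ge2$ new nodes. The result is a triangulated polygon with $3n+3$ nodes and $m=3$. Two nodes disconnect it only if they span a diagonal, and then one of the two parts lies within a strip. So deleting $m-1$ nodes always leaves a component with at least $2n+1$ nodes, which is more than half. In particular, the separator lemma with $m-1$ nodes, as quoted in Shiragur et al. (2023, Lemma 1), cannot serve as a shortcut.

**Example 2 (the optimum must be charged per search).** Let $\mathcal G$ consist of $t\ge2$ disjoint edges, let $S=t$, and let every mean be unmatched. Then $r=1$, so the factor is $1$. Algorithm 1 uses $t$ interventions, since each acts within one component. Yet a single intervention on one end of every edge determines $\mathcal G$, and hence the matching intervention.

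Connectedness does not help. Take a complete linear model on $m\ge4$ nodes, with positive edge weights, positive matching shifts at all nodes, and $S=m$. Again $r=1$. Each round reveals only the first node of $T$, so Algorithm 1 uses $m-1$ interventions. The $\lceil\log_2m\rceil$ interventions given by the binary digits of labels $0,\dots,m-1$ cut every edge.

**Example 3 (the idealized supermodular rule).** Consider the rule that intervenes on at most $S$ nodes whose deletion minimizes the largest component, and take $S=1$. Let $F_n$ have nodes $v_1,\dots,v_n$, with $v_i$ adjacent to $v_j$ when $1\le|i-j|\le2$, and attach $i$ leaves to $v_i$. Direct all edges toward larger indices and toward leaves. There are no v-structures. Take a linear model with positive weights in which $v_1$ is the only matching target, so that there is a single search.

For $n\ge2$, deleting $v_i$ leaves a largest component with $|F_n|-i-1$ nodes, while deleting a leaf leaves $|F_n|-1$ nodes. So the rule must choose $v_n$. Every acyclic orientation of $F_{n-1}$ without v-structures is consistent with the outcome, and the next root component is $F_{n-1}$. By induction, the rule uses at least $n-1$ interventions.

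For $n\ge3$ we have $m=3$ and $r\le n^2$. Put $L=\lceil\log_2(r+1)\rceil$. Lemma 4 gives $\mathrm{OPT}\le2L$, so the asserted bound would be at most $2L^2=O(\log^2n)$. This is smaller than $n-1$ for large $n$.
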